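# Worst Case Analysis of $\ell_1$ Reconstruction and Sensing Matrix Design for Unknown Block Sparsity Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery of a vector made of $T$ blocks of length $M$ from $M$ linear measurements is studied for fixed large $T$ and $M\to\infty$. Replica analysis has predicted that concatenated random orthogonal matrices let plain $\ell_1$ reconstruction profit from non-uniform sparsity without knowing the pattern. We ask how large this gain can be for an arbitrary matrix when worst case guarantees are required. A support with $k$ elements in $j$ blocks is given the cost $k\ln(ejM/k)$, the order of the number of measurements needed if the occupied blocks were known.

Random orthogonal concatenations are shown to fail already at a cost of order $M\ln\ln T/\ln T$. For suitable large $M$, we construct a single matrix with which basis pursuit recovers every signal of cost at most $cM/\ln\ln T$ and LASSO is robust to noise. Conversely, no matrix allows basis pursuit to recover all signals up to a cost above $CM(\ln\ln\ln T)^3/\ln\ln T$. A bound of the same order holds for every decoder that has an $\ell_1/\ell_1$ guarantee with a fixed constant, even if it is told the support. In this setting, the price of not knowing the occupied blocks is therefore $(\ln\ln T)^{1+o(1)}$.

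## I. Introduction

Let a sparse vector $x^0\in\mathbb R^N$ be measured as
$$y=Ax^0+\sigma w,\tag{1}$$
where $A\in\mathbb R^{M\times N}$ is the sensing matrix and $\sigma w$ is noise. We consider the LASSO estimate
$$\hat x\in\arg\min_x\Big\{\frac1{2\lambda}\|y-Ax\|^2+\|x\|_1\Big\}\tag{2}$$
and, for $\sigma=0$, basis pursuit (BP)
$$\hat x\in\arg\min_x\{\|x\|_1: Ax=y\}.\tag{3}$$

Suppose that $x^0$ consists of $T$ blocks and that its non-zero entries are unevenly distributed among them. Neither (2) nor (3) refers to the blocks. Even so, Vehkaperä, Kabashima and Chatterjee [1], [2] found that both estimators can benefit from such a pattern when $A$ is a concatenation of $T$ independent random orthogonal matrices. This $T$-orthogonal ensemble depends on the partition but not on which blocks are occupied. The present paper determines how far the effect can be pushed by choosing $A$ freely.

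### A. Brief Literature Review

With a Gaussian matrix and $N=TM$, BP recovers $k$-sparse vectors up to $k$ of order $M/\ln T$, wherever the non-zero entries lie [3], [4]. No matrix improves this order if all supports of size $k$ must be recovered [5].

Structure is usually exploited by changing the decoder. Examples are weighted $\ell_1$-minimization for known densities [6], mixed norms [7], and model-based or hierarchical thresholding [8], [9]. Another approach keeps BP and tailors the sampling to a known pattern [10]. Here the estimators (2) and (3) are left as they are, and one matrix must serve all patterns.

### B. Related Prior Work

The replica computation in [2] predicts that, for a signal confined to one block, the $T$-orthogonal ensemble raises the recovery threshold by about 18% at $T=2$ and 14% at $T=8$. The noisy problem is treated in [1] and extended to other orthogonal structures in [11]. Rigorous results include the LASSO analysis for row-orthogonal matrices in [12]. The recent work [13] proves that a broad class of matrices, including $T$-orthogonal ones, has the Gaussian threshold for uniformly random supports. These papers analyze given classes of matrices and do not optimize over all of them.

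Closest to our converse is the work of Indyk and Razenshteyn [14]. They showed that a model-based restricted isometry in the $\ell_1$-norm can require many more rows than the logarithm of the number of supports. Their lower bounds concern that property, and not recovery with arbitrary matrices. Their general construction uses an exhaustive decoder and, for the supports considered here, has an overhead of $(\ln T)^{1-o(1)}$.

Several ideas in our proofs have earlier sources. The use of rows that meet only one active column comes from expander-based sensing [15]. The grid matrices below are hypergraph relatives of the Ruzsa–Szemerédi graphs in [16]. The converse starts from the quotient norm used in [5] and relies on Pisier's regular ellipsoids [17], recently sharpened in [18]. Its combination of Sudakov minoration with concentration follows Talagrand's proof of the majorizing measure theorem [19].

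### C. Contribution and Summary of Results

We measure the overhead in measurements relative to a designer who knows the occupied blocks. For worst case recovery with $N=TM$, large $T$ and sufficiently long blocks, the results are as follows.

1. The overhead of the $T$-orthogonal ensemble is at least of order $\ln T/\ln\ln T$.
2. A layered ensemble reduces the overhead of BP to $O(\ln\ln T)$, for $M$ divisible by a number that depends on $T$.
3. Every matrix has overhead at least of order $\ln\ln T/(\ln\ln\ln T)^3$, both for BP and for arbitrary decoders with a fixed $\ell_1/\ell_1$ constant.

Thus the overhead of the ensembles in [1] can be reduced exponentially, but it cannot be made bounded. Relative to a designer who also knows the density of each block, we obtain the same lower bound and the weaker upper bound $O((\ln\ln T)^3)$. The replica method is not used.

### D. Notation and Paper Outline

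We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $B_2$ for its unit ball. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The least number of translates of $Y$ that cover $X$ is $\mathcal N(X,Y)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Section II defines the problem and the ensembles, and Section III states the main results. Section IV outlines the arguments and treats unequal densities. Section V concludes the paper. The proofs are in Appendices A–C.

## II. Problem Formulation and Methods

Throughout, $N=TM$ with $T\ge16$, and the coordinates are divided into $T$ blocks of length $M$. We set
$$L=\lceil\log_2\log_2T\rceil .$$

**Definition 1.** A non-empty set $S\subset[N]$ that has $k$ elements and meets exactly $j$ blocks has the *cost*
$$\mathsf H(S)=k\ln\frac{ejM}{k}.\tag{4}$$
BP is *exact at level* $H$ if, for $\sigma=0$, every $x^0$ supported on a set of cost at most $H$ is the unique solution of (3).

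If the occupied blocks were known, the other columns could be discarded. A Gaussian matrix with $C\,\mathsf H(S)$ rows would then suffice, and this order is optimal [4], [5]. Hence $M/H$ measures the overhead. Note that $\mathsf H(S)\ge k$, and that (4) is increasing in $j$ and in $k\le jM$.

**Definition 2.** Let $K\ge1$. A matrix $A$ is *$K$-stable at level* $H$ if, for every $S$ with $\mathsf H(S)\le H$, there is a map $\Delta_S:\mathbb R^M\to\mathbb R^N$ such that
$$\|x-\Delta_S(Ax)\|_1\le K\|x_{S^c}\|_1\qquad\text{for all }x\in\mathbb R^N.$$
The decoder may depend on $S$ and have any complexity.

### A. Matrix Ensembles

In the *$T$-orthogonal setup* of [1], $A=[O_1\ \cdots\ O_T]$ with independent Haar distributed orthogonal $M\times M$ matrices $O_t$. Our alternative is built from the following sparse matrices.

**Definition 3.** For an integer $D\ge2$, the *grid matrix* $W_D$ has rows indexed by the pairs $(p,l)\in[D]^T\times[D]$ and has $T$ blocks of columns. Block $t$ has one column for each of the $D^{T-1}$ lines of $[D]^T$ in coordinate direction $t$. This column has ones in the $D$ rows $(p,p_t)$ with $p$ on the line, and zeros elsewhere.

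If $D^{T-1}$ divides $n$, then $W_{D,n}$ denotes the direct sum of $n/D^{T-1}$ copies of $W_D$. It has $D^2n$ rows and $n$ columns per block.

**Definition 4.** Let $a\ge3$ be an integer. For $1\le i\le L$ and $m\ge1$, put
$$R_i=2^{2^i},\qquad q_i=16R_i^2,\qquad D_m=(a+1)m .$$
The *layered setup* with parameter $a$ is constructed as follows.

1. For each $i<L$, split every block into $q_i^T$ segments of length $n_i=M/q_i^T$, labelled by the maps $\varphi:[T]\to[q_i]$. For $\gamma\in[q_i]$, the *cell* $(\varphi,\gamma)$ is the union of the segments labelled $\varphi$ in those blocks $t$ for which $\varphi(t)=\gamma$. The cells partition $[N]$.
2. For $1\le m\le R_i$, give each cell a copy of $D_m^{-1/2}W_{D_m,n_i}$, deleting the columns of the blocks that do not meet the cell. Let $P_{i,m}$ be the direct sum over the cells. It has $q_iD_m^2M$ rows and $N$ columns.
3. Put $A_{i,m}=G_{i,m}P_{i,m}$, where $G_{i,m}$ has $2^{-m}M/(2L)$ rows. Stack these matrices over $m$ to obtain the layer $A_i$.
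4. Stack $A_1,\dots,A_{L-1}$, and add a last layer $A_L$ so that $A$ has $M$ rows. This layer has at least $M/2$ rows.

All entries of the matrices $G_{i,m}$ and $A_L$ are independent zero-mean Gaussian variables of variance $1/M$. We take $M$ to be a multiple of an integer $M_0(T,a)$ for which all the required divisibility conditions hold.

**Remark 1.** The columns of $P_{i,m}$ within one block are orthonormal. Each $M\times M$ block of the layered matrix is therefore a standard Gaussian matrix, with the power normalization of [1]. The gain comes entirely from the dependence between the blocks.

### B. Analytical Tools

The following published results are used.

**(F1)** Let $G$ be $m\times n$ with independent zero-mean Gaussian entries of variance $1/m$, where $n/m\ge1$ is fixed. With probability tending to one as $m\to\infty$,
$$\|u\|\le C\|Gu\|+C\sqrt{\ln(en/m)/m}\;\|u\|_1\qquad\text{for all }u\in\mathbb R^n .$$
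This is the $\ell_2$-robust null space property of order $cm/\ln(en/m)$, combined with the usual bound on the $\ell_2$ tail [4, Thms. 2.5, 6.13 and 9.27].

**(F2)** Let $1\le p<2$. Every symmetric convex body in $\mathbb R^M$ has an invertible linear image $B$ such that, for all $\tau\ge1$,
$$\max\{\ln\mathcal N(B,\tau B_2),\ \ln\mathcal N(B_2,\tau B)\}\le\frac{CM}{(2-p)\,\tau^p}.$$
This is [17, Cor. 2.2] written for covering numbers. See also [18, Remark 1.2].

**(F3)** Let $g$ be a standard Gaussian vector. The following facts are in [20].

- If $f$ is $\Lambda$-Lipschitz, each of the two tails of $f(g)-\mathsf Ef(g)$ at distance $s$ has probability at most $e^{-cs^2/\Lambda^2}$.
- For bounded $Z$, $\mathsf E\sup_{z\in Z}\langle g,z\rangle\le C\int_0^\infty\sqrt{\ln\mathcal N(Z,\epsilon B_2)}\,d\epsilon$ (Dudley).
- If $Z$ contains $n$ points at mutual distances at least $\delta$, then $\mathsf E\sup_{z\in Z}\langle g,z\rangle\ge c\delta\sqrt{\ln n}$ (Sudakov).

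## III. Results for BP and LASSO Reconstruction

### A. Analytical Results

We begin with the limit of the $T$-orthogonal ensemble.

**Proposition 1.** Let $T$ be larger than an absolute constant. In the $T$-orthogonal setup, with probability tending to one as $M\to\infty$, BP fails for every vector that is supported in one block and has more than $16M/\ln T$ non-zero entries. In particular, BP is not exact at level $CM\ln\ln T/\ln T$.

*Proof:* See Appendix C.

A rotationally invariant matrix of full rank has the same null space distribution as a Gaussian one. By [3], it obeys a bound of the same order. The layered setup behaves differently.

**Proposition 2.** There are absolute constants $c,C$ with the following property. Consider the layered setup with $a=3$, and let $M\to\infty$ through the multiples of $M_0(T,a)$. With probability tending to one, both statements below hold simultaneously for all $S$ with
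$$\mathsf H(S)\le cM/L .\tag{5}$$

1. If $\sigma=0$, then for every $x^0\in\mathbb R^N$, every solution of (3) satisfies $\|\hat x-x^0\|_1\le10\|x^0_{S^c}\|_1$.
2. If $x^0$ is supported on $S$, $\|w\|^2\le2M$ and $\lambda=\sigma>0$, then every solution of (2) satisfies
$$\frac1N\|\hat x-x^0\|^2\le C\sigma^2\,\frac{\ln T}{T}.\tag{6}$$

*Proof:* See Appendix A.

Thus BP is exact, and $A$ is $10$-stable, at level $cM/L$. Neither the matrix nor $\lambda$ depends on the pattern. The next result shows that the factor $L$ is nearly necessary.

**Proposition 3.** There is an absolute constant $C$ with the following property. Let $K\ge1$, let $T\ge T_0(K)$, and let $M$ be sufficiently large in terms of $T$ and $K$. If some $A\in\mathbb R^{M\times TM}$ is $K$-stable at level $H$, then
$$H\le CK\,M\,\frac{(\ln\ln\ln T)^3}{\ln\ln T}.\tag{7}$$
The bound also holds, with $K=1$, if BP with the matrix $A$ is exact at level $H$.

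*Proof:* See Appendix B.

Let $H_{\max}(T,M)$ be the supremum of the levels at which BP is exact for some matrix. For large $T$, Propositions 2 and 3 give
$$\frac{c}{\ln\ln T}\ \le\ \limsup_{M\to\infty}\frac{H_{\max}(T,M)}{M}\ \le\ \frac{C(\ln\ln\ln T)^3}{\ln\ln T}.\tag{8}$$

**Remark 2.** For $H\ge1$, there are at most $2^THe^H$ supports of cost at most $H$. The logarithm of their number is thus at most $H+o(M)$. Counting these supports cannot explain an overhead that grows with $T$.

**Remark 3.** Proposition 3 concerns guarantees for all supports. It does not bound typical case thresholds. Nor does it restrict decoders other than BP that are required only to recover exactly sparse vectors.

### B. Examples

In the source model of [1], each entry of block $t$ is non-zero independently with probability $\rho_t$, and $w$ is standard Gaussian. Then $\|w\|^2\le2M$ with probability tending to one.

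**Example 1.** Let $j$ unknown blocks have density $\rho$ and let the others be empty. The cost of the support, divided by $M$, converges in probability to $j\rho\ln(e/\rho)$. Proposition 2 applies whenever this limit is below $c/L$, with the same matrix for all $j$ and $\rho$.

**Example 2.** The case $j=1$ is the localized sparsity of [1], [2]. The $T$-orthogonal setup fails for $\rho>16/\ln T$, whereas the layered setup succeeds up to $\rho$ of order $1/(L\ln L)$. The threshold is therefore improved by a factor of at least $(\ln T)^{1-o(1)}$.

For uniform sparsity, the layered setup loses at most a constant factor against the Gaussian ensemble, because at least half of its rows form a Gaussian matrix with independent entries.

## IV. Extensions and a Sketch of the Derivation

### A. Sketch of the Analysis

The relevant parameter of a support is its cost per element, $d=\ln(ejM/k)$. Values of $d$ within a constant factor of each other can share a layer, and values of order $\ln T$ or more are handled by a Gaussian matrix. This leaves about $\ln\ln T$ scales.

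Within a layer, the maps $\varphi$ place the occupied blocks mostly in different cells. In a cell with $m$ occupied blocks, each column shares at most $m$ of its $(a+1)m$ rows with occupied blocks other than its own. This holds however many empty blocks there are. Since $P_{i,m}$ has only $q_iD_m^2M$ rows, the subsequent Gaussian compression costs about $\ln R_i$ measurements per element instead of $\ln T$.

The converse shows that the scales compete for the same $M$ dimensions. We give every column a random score, equal to its correlation with a nearly Gaussian vector. All scores are bounded by a number $\theta$. The blocks are then merged into larger and larger groups, in which fewer and fewer of the best columns are kept.

Recoverability forces the mean score of the kept columns to increase at each merger by $\theta H/M$, up to logarithmic factors in $M/H$. There can thus be only about $M/H$ mergers, while $T$ blocks leave room for about $\ln\ln T$ of them. The argument needs recovery in *every* group, and this is where ignorance of the pattern enters.

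### B. Blocks with Unequal Densities

If $S$ has $k_t$ elements in block $t$, a finer cost is
$$\mathsf H_*(S)=\sum_{t:\,k_t>0}k_t\ln\frac{eM}{k_t}.$$
By concavity, $|S|\le\mathsf H_*(S)\le\mathsf H(S)$. In the source model of [1], $\mathsf H_*/M$ converges in probability to $\sum_t\rho_t\ln(e/\rho_t)$.

**Proposition 4.** For the layered setup with $a=3L$, Proposition 2 holds with (5) replaced by $\mathsf H_*(S)\le cM/L^3$.

*Proof:* See Appendix A.

Since $\mathsf H_*\le\mathsf H$, Proposition 3 remains valid when levels are defined through $\mathsf H_*$. For this cost, the optimal overhead lies between $(\ln\ln T)^{1-o(1)}$ and $C(\ln\ln T)^3$.

## V. Conclusions

For worst case recovery with long blocks, the choice of the sensing matrix alone reduces the overhead of unweighted $\ell_1$ reconstruction from nearly $\ln T$ to $O(\ln\ln T)$. No other matrix, and no decoder with a fixed $\ell_1/\ell_1$ constant, improves on this by more than a factor of order $(\ln\ln\ln T)^3$.

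That factor remains open, as does the exact exponent for the cost $\mathsf H_*$. The results are asymptotic. The construction needs block lengths at least exponential in $T$, and no practical gain for small $T$ is claimed.

## Appendix A. Analysis of the Layered Setup

### A. One Layer

Put $\ell_i=\ln(aLR_i)$. We apply (F1) to the finitely many Gaussian matrices in Definition 4 and work on the event that all the resulting bounds hold.

The matrix $G_{i,m}$ has $2^{m+1}Lq_iD_m^2$ times as many columns as rows, and the logarithm of this ratio is at most $Cm\ell_i$. Also, $\|P_{i,m}h\|_1\le\sqrt{2am}\,\|h\|_1$. Hence, for all $h\in\mathbb R^N$,
$$\|P_{i,m}h\|\le C\sqrt{2^mL}\,\Big(\|A_{i,m}h\|+m\sqrt{a\ell_i/M}\,\|h\|_1\Big).\tag{9}$$
For the last layer, (F1) gives
$$\|h\|\le C\|A_Lh\|+C\sqrt{\ln T/M}\,\|h\|_1 .\tag{10}$$

A non-empty set $S$ meeting $j$ blocks is said to have *type* $i<L$ if $|S|\le M$ and $jM\le R_i|S|$. Every set has type $L$.

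**Lemma 1.** If $S$ has type $i$, then for all $h$,
$$\|h_S\|_1\le\Big(\frac1a+C\sqrt{\frac{aL|S|\ell_i}{M}}\Big)\|h\|_1+C\sqrt{L|S|}\,\|A_ih\| .\tag{11}$$

*Proof:* For $i=L$, the claim follows from (10), because $\|h_S\|_1\le\sqrt{|S|}\,\|h\|$ and $R_L\ge T$.

Let $i<L$, so that $j\le R_i$. Call a block occupied if it meets $S$. The *load* of a cell is the number of occupied blocks that meet it. Let $S^{(m)}$ be the part of $S$ that lies in cells of load $m$, where $1\le m\le R_i$.

For an occupied block $t$, the fraction of maps $\varphi$ under which at least $m-1$ other occupied blocks receive the value $\varphi(t)$ is at most $(j/q_i)^{m-1}\le(16R_i)^{1-m}$. For $m\ge2$, it follows that
$$|S^{(m)}|\le jM(16R_i)^{1-m}\le16^{1-m}|S| .\tag{12}$$
The bound $|S^{(m)}|\le16^{1-m}|S|$ is trivial for $m=1$.

Say that a block *touches* a row of a grid matrix if one of its columns is non-zero in that row. Block $t$ touches $(p,l)$ exactly when $p_t=l$, and then through a single column. Along a line in direction $s\ne t$, the coordinate $p_t$ is constant while $l=p_s$ takes every value once. So block $t$ touches exactly one of the rows of each column of block $s$.

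Fix a cell $Z$ of load $m$. Every column $v\in S\cap Z$ has at least $D_m-(m-1)\ge am$ rows that are touched by no other occupied block. Choose $am$ of them and call them the private rows of $v$. Different elements of $S\cap Z$ have different private rows. If $\omega$ is a private row of $v$, then
$$|h_v|\le\sqrt{D_m}\,|(P_{i,m}h)_\omega|+\sum_{v'\ne v:\ (P_{i,m})_{\omega v'}\ne0}|h_{v'}| .$$

Sum this over all private rows in $Z$. A column $v'$ appears in the last sum at most once for each occupied block of the cell other than its own, and thus at most $m$ times. Therefore
$$am\|h_{S\cap Z}\|_1\le m\|h_Z\|_1+\sqrt{D_m}\sum_{\omega\text{ private}}|(P_{i,m}h)_\omega| .$$

The cells of load $m$ contain $am|S^{(m)}|$ private rows in total. Sum over these cells, apply the Cauchy–Schwarz inequality, divide by $am$ and use $D_m\le2am$. Summing then over $m$ gives
$$\|h_S\|_1\le\frac1a\|h\|_1+\sum_m\sqrt{2|S^{(m)}|}\,\|P_{i,m}h\| .$$
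Inserting (9) and (12) proves (11), since $\sum_m m\,2^{m/2}4^{-m}<\infty$. ∎

### B. Combining the Layers

Under the assumptions of either Proposition 2 or Proposition 4, we show that
$$\|h_S\|_1\le\tfrac25\|h\|_1+C\sqrt M\,\|Ah\|\qquad\text{for all }h .\tag{13}$$
We take $c\le1$, so that $|S|\le M/L$ in both cases.

For a number $z\ge L$, let $i(z)$ be the least $i<L$ with $R_i\ge z$, or $L$ if there is none. Since $R_1=4$ and $R_i=R_{i-1}^2$, we have $R_{i(z)}\le4z^2$. For $a\le3L$, this yields
$$\ell_{i(z)}\le\ln(12z^4)\le4\ln(ez).\tag{14}$$

For Proposition 2, take $z=jM/|S|\ge L$. The set $S$ has type $i=i(z)$, and $|S|\ell_i\le4\mathsf H(S)$ by (14). With $a=3$, the coefficient of $\|h\|_1$ in (11) is at most $1/3+C\sqrt c$. This gives (13) when $c$ is small.

For Proposition 4, let $S_i$ be the part of $S$ in the occupied blocks with $i(M/k_t)=i$. Each non-empty $S_i$ has type $i$, and (14) gives $\sum_i|S_i|\ell_i\le4\mathsf H_*(S)$. Sum (11) over $i$ with $a=3L$. By the Cauchy–Schwarz inequality,
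$$\|h_S\|_1\le\Big(\frac13+C\sqrt{\frac{L^3\mathsf H_*(S)}{M}}\Big)\|h\|_1+C\sqrt{L|S|}\,\|Ah\| ,$$
which again gives (13).

### C. Reconstruction Error

Put $h=\hat x-x^0$. The triangle inequality and (13) imply
$$\|\hat x\|_1-\|x^0\|_1\ge\|h\|_1-2\|h_S\|_1-2\|x^0_{S^c}\|_1\ge\tfrac15\|h\|_1-C\sqrt M\|Ah\|-2\|x^0_{S^c}\|_1 .\tag{15}$$
For BP, the left side is non-positive and $Ah=0$. Hence $\|h\|_1\le10\|x^0_{S^c}\|_1$.

For LASSO, compare the objective at $\hat x$ and at $x^0$. With $\lambda=\sigma$ and $x^0_{S^c}=0$, (15) gives
$$\tfrac12\|Ah\|^2+\tfrac\sigma5\|h\|_1\le\sigma\langle w,Ah\rangle+C\sigma\sqrt M\|Ah\|\le C\sigma\sqrt M\|Ah\| .$$
Thus $\|Ah\|\le C\sigma\sqrt M$ and $\|h\|_1\le C\sigma M$. By (10), $\|h\|^2\le C\sigma^2M\ln T$, which is (6). This proves Propositions 2 and 4. ∎

## Appendix B. Converse for Arbitrary Sensing Matrices

### A. Normalization

Either hypothesis of Proposition 3 implies that
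$$\|x\|_1\le K\|x'\|_1\quad\text{whenever }Ax'=Ax,\ \operatorname{supp}x\subset S,\ \mathsf H(S)\le H .\tag{16}$$
For BP this is immediate with $K=1$. In the stable case, $\Delta_S(Ax')=\Delta_S(Ax)=x$. Hence $\|x'-x\|_1\le K\|x'_{S^c}\|_1$, and so $\|x\|_1\le\|x'_S\|_1+\|x'-x\|_1\le K\|x'\|_1$. Only (16) is used from now on.

Put $\Gamma=M/H$. We shall prove that
$$\ln\ln T\le CK\,\Gamma\ln^3\Gamma\tag{17}$$
whenever $\Gamma_0(K)\le\Gamma\le\ln\ln T$, where $\Gamma_0(K)$ is a large constant. In this range, (17) gives (7).

If $\Gamma>\ln\ln T$, then (7) is trivial. If $\Gamma<\Gamma_0(K)$, we may lower $H$ until $\Gamma=\Gamma_0(K)$, and (17) is then a contradiction for $T\ge T_0(K)$. All requirements below that $M$ be large are uniform over the stated range of $\Gamma$.

Property (16) depends only on the null space of $A$ and persists when that space shrinks. We may therefore assume that $A$ has rank $M$, and we may multiply it from the left by any invertible matrix. Let $a_v$ denote its columns and define
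$$\|z\|_A=\min\{\|x\|_1:Ax=z\}.$$
This norm has the unit ball $B=\operatorname{conv}\{\pm a_v\}$, whose polar is $B^\circ=\{u:|\langle a_v,u\rangle|\le1\text{ for all }v\}$.

Set $\kappa=2\ln\Gamma$ and apply (F2) with $p=2-1/\kappa$. Since $\tau^{1/\kappa}\le e$ for $\tau\le\Gamma^2$, we may assume that
$$\max\{\ln\mathcal N(B,\tau B_2),\ \ln\mathcal N(B_2,\tau B)\}\le V/\tau^2,\qquad1\le\tau\le\Gamma^2,\tag{18}$$
where $V=C_0\kappa M$ and $C_0\ge1$ is absolute.

### B. Bounded Random Scores

Let $g$ be a standard Gaussian vector in $\mathbb R^M$.

**Lemma 2.** There is an absolute constant $C_1\ge1$ with the following property. Let $\theta=C_1\kappa\sqrt V$, and let $u(g)$ be the Euclidean projection of $g$ onto $\theta B^\circ$. For large $M$,
$$\mathsf E\|g-u(g)\|\le2\theta/\Gamma^2 .$$

*Proof:* Let $X=\sup\{\langle g,z\rangle:z\in B\cap\Gamma^2B_2\}$. For $\epsilon\le1$, (18) and the volume bound for covering a ball give $\ln\mathcal N(B,\epsilon B_2)\le V+M\ln(3/\epsilon)$. By Dudley's inequality,
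$$\mathsf EX\le C\sqrt V+C\int_1^{\Gamma^2}\frac{\sqrt V}{\epsilon}\,d\epsilon\le\frac\theta2$$
for a suitable $C_1$. Since $X$ is $\Gamma^2$-Lipschitz, $\Pr(X>\theta)\le e^{-c\theta^2/\Gamma^4}$, which is exponentially small in $M$.

By duality,
$$\|g-u(g)\|=\sup_{\|z\|\le1}\big\{\langle g,z\rangle-\theta\|z\|_A\big\}.$$
If $\|z\|\le1$, then $z/\max\{\|z\|_A,\Gamma^{-2}\}$ lies in $B\cap\Gamma^2B_2$, so that $\langle g,z\rangle\le X(\|z\|_A+\Gamma^{-2})$. Hence $\|g-u(g)\|\le\theta/\Gamma^2$ when $X\le\theta$. On the complementary event we use $\|g-u(g)\|\le\|g\|$, which contributes at most $\sqrt{M\Pr(X>\theta)}$ to the expectation. ∎

The *score* of column $v$ is $\langle a_v,u(g)\rangle$. The map $u$ is odd and $1$-Lipschitz. Every score has mean zero and is at most $\theta$.

### C. Merging Groups of Blocks

Define
$$Q=\lceil\Gamma^4\rceil,\qquad d_i=Q^i,\qquad k_i=\lfloor H/(2d_i)\rfloor ,$$
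and let $I\ge0$ be the largest integer with $2^{d_I}\le T$. Then
$$\ln\ln T\le(I+1)\ln Q .\tag{19}$$
If $I\le1$, this already gives (17), so we assume $I\ge2$. For $1\le i\le I$, large $\Gamma_0$ and large $M$,
$$k_i\ge\frac H{3d_i},\qquad4k_i\le M,\qquad\frac{e\,2^{d_i}M}{k_i}\le3e\Gamma d_i2^{d_i}\le e^{d_i}.\tag{20}$$

Keep the first $2^{d_I}$ blocks. A *group of order $i$* is one of the sets of columns obtained by dividing them into consecutive runs of $2^{d_i}$ blocks. These partitions are nested. By (20), any set of at most $2k_i$ columns in a group of order $i$ has cost at most $2k_id_i\le H$.

For a group $J$ of order $i$, let $F_J(g)$ be the average of the $k_i$ largest scores in $J$. Let $\Psi_i$ be the average of $\mathsf EF_J(g)$ over all groups of order $i$. Then
$$0\le\Psi_i\le\theta .\tag{21}$$

Put $H_0=H/80$ and $r=\sqrt{V/H_0}=\sqrt{80C_0\kappa\Gamma}$. For large $\Gamma_0$ we have $2\le r\le\Gamma^2$.

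**Lemma 3.** There is an absolute constant $c_1>0$ such that, with $b=c_1\sqrt{H_0}/(Kr)$,
$$\Psi_i\ge\Psi_{i-1}+b,\qquad2\le i\le I .$$

*Proof:* Since $\sqrt V=r\sqrt{H_0}$, any absolute choice of $c_1$ gives
$$\theta/b=(C_1/c_1)K\kappa r^2\le CK\kappa^2\Gamma .\tag{22}$$
Fix a group $J$ of order $i$, and write $k=k_i$ and $n=|J|=2^{d_i}M$. Let $\mu$ be the uniform distribution on the $k$-subsets of $J$. For such a subset $S$, put
$$\xi_S=\frac1k\sum_{v\in S}a_v\in B .$$

*Step 1: Small balls have small mass.* By (16),
$$\|\xi_S-\xi_{S'}\|_A\ge\frac{2|S\setminus S'|}{Kk}.$$
If $\xi_S$ and $\xi_{S'}$ lie in the same translate of $B/(2K)$, it follows that $|S\cap S'|\ge k/2$. For fixed $S'$, the $\mu$-probability of the latter event is at most
$$2^k(k/n)^{k/2}=(4k/n)^{k/2}\le2^{-d_ik/2}\le2^{-H/6}\le e^{-8H_0},$$
where (20) was used.

Let $\delta=1/(Kr)$. By (18) with $\tau=r/2$, a Euclidean ball of radius $\delta$ is covered by at most $e^{4H_0}$ translates of $B/(2K)$. Any such ball therefore contains $\xi_S$ with $\mu$-probability at most $e^{-4H_0}$.

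*Step 2: Most subsets have many separated neighbors.* By (18), $B$ is covered by at most $e^{H_0}$ Euclidean balls of radius $r$. Assign each $S$ to one ball containing $\xi_S$. This partitions the $k$-subsets into classes.

Call a class *heavy* if its $\mu$-mass is at least $e^{-2H_0}$. The other classes have total mass at most $e^{-H_0}$. In a heavy class, take a maximal $\delta$-separated set of the points $\xi_S$. The balls of radius $\delta$ around its elements cover all points of the class, so by Step 1 the set has at least $e^{2H_0}$ elements.

*Step 3: Moving within a class raises the score.* Define
$$f_S(g)=\max_{S'\text{ in the class of }S}\langle\xi_{S'}-\xi_S,\,u(g)\rangle .$$
This function is non-negative and $2r$-Lipschitz.

Suppose that the class of $S$ is heavy. If $u(g)$ is replaced by $g$, Sudakov's inequality bounds the expectation from below by $c\delta\sqrt{H_0}$. We choose $c_1$ so that this quantity equals $4b$. By Lemma 2 and (22), the replacement changes the expectation by at most
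$$4r\theta/\Gamma^2\le CK\kappa^{5/2}\Gamma^{-1/2}\,b\le b$$
for $\Gamma\ge\Gamma_0(K)$. Thus $\mathsf Ef_S(g)\ge3b$. Gaussian concentration now gives
$$\Pr\{f_S(g)<2b\}\le e^{-cb^2/r^2}\le\exp\Big(-\frac{cH}{K^2\kappa^2\Gamma^2}\Big)\le e^{-H/\Gamma^3}.$$
Including the classes that are not heavy, we obtain for *independent* $S\sim\mu$ and $g$ that
$$\Pr\{f_S(g)<2b\}\le2e^{-H/\Gamma^3}.\tag{23}$$

*Step 4: The gain survives the previous selection.* In each group of order $i-1$ inside $J$, select the $k_{i-1}$ columns with the largest scores, breaking ties by index. Let $U(g)$ be their union. Its size is deterministic and at least $k$, and $n/|U(g)|=2^{d_{i-1}}M/k_{i-1}$.

Given $g$, draw $S$ uniformly from the $k$-subsets of $U(g)$. The joint law of $(S,g)$ has a density with respect to the product law in (23). By (20), this density is at most
$$\binom nk\Big/\binom{|U(g)|}k\le\Big(\frac{en}{|U(g)|}\Big)^k\le e^{k_id_{i-1}}\le e^{H/\Gamma^4}.$$
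Under the new law, the event $f_S(g)<2b$ thus has probability at most $2\exp(H/\Gamma^4-H/\Gamma^3)$. This is at most $1/2$ for large $M$. Since $f_S\ge0$, we conclude that $\mathsf Ef_S(g)\ge b$.

Finally, with the maximum taken over all $k$-subsets of $J$,
$$F_J(g)=\max_{S'}\langle\xi_{S'},u(g)\rangle\ge\langle\xi_S,u(g)\rangle+f_S(g).$$
Given $g$, the mean of $\langle\xi_S,u(g)\rangle$ is the average score in $U(g)$. This equals the average of $F_{J'}(g)$ over the groups $J'\subset J$ of order $i-1$. Taking expectations and averaging over $J$ proves the lemma. ∎

Lemma 3, (21) and (22) give $I-1\le\theta/b\le CK\Gamma\ln^2\Gamma$. Together with (19) and $\ln Q\le5\ln\Gamma$, this proves (17) and hence Proposition 3. ∎

## Appendix C. Analysis of the $T$-Orthogonal Setup

We first show that, with probability tending to one,
$$\|A^{\mathsf T}u\|_\infty\ge\frac14\sqrt{\frac{\ln T}M}\,\|u\|\qquad\text{for all }u\in\mathbb R^M.\tag{24}$$

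For a fixed unit vector $u$, the vectors $O_t^{\mathsf T}u$ are distributed as $g_t/\|g_t\|$ with independent standard Gaussian vectors $g_t$. The probability that more than half of the $g_t$ have norm above $2\sqrt M$ is at most $2^Te^{-cMT}$.

For large $T$, a standard Gaussian variable exceeds $\sqrt{\ln T}$ in modulus with probability at least $T^{-2/3}$. By the Chernoff bound, the probability that some $\lceil T/2\rceil$ of the vectors $g_t$ together contain fewer than $M$ such entries is at most $2^Te^{-cMT^{1/3}}$. Outside these two events, $A^{\mathsf T}u$ has $M$ entries of modulus at least $\frac12\sqrt{\ln T/M}$.

The unit sphere has a net of radius $1/(4\sqrt T)$ with at most $(12\sqrt T)^M$ points. For large $T$, a union bound shows that the preceding property holds at all net points with probability tending to one.

Since $AA^{\mathsf T}=TI_M$, moving from a net point to a unit vector within the net radius changes $A^{\mathsf T}u$ by at most $1/4$ in Euclidean norm. At least one of the $M$ large entries therefore changes by at most $1/(4\sqrt M)$. This proves (24).

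Now let $x^0$ have $k$ non-zero entries, all in block $t$, and suppose that it solves (3). By linear programming duality, there is a vector $u$ with $\|A^{\mathsf T}u\|_\infty\le1$ such that $A^{\mathsf T}u$ equals the sign of $x^0$ on its support. Hence $\|u\|^2=\|O_t^{\mathsf T}u\|^2\ge k$, and (24) gives $k\le16M/\ln T$.

A support of size $\lfloor16M/\ln T\rfloor+1$ in one block has cost at most $CM\ln\ln T/\ln T$ for large $M$. This completes the proof of Proposition 1. ∎

## References

[1] M. Vehkaperä, Y. Kabashima, and S. Chatterjee, "Analysis of regularized LS reconstruction and random matrix ensembles in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, 2016; arXiv:1312.0256.

[2] Y. Kabashima, M. Vehkaperä, and S. Chatterjee, "Typical $l_1$-recovery limit of sparse vectors represented by concatenations of random orthogonal matrices," *J. Stat. Mech.*, P12003, 2012.

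[3] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, pp. 1–53, 2009.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[5] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, pp. 629–640, 2010.

[6] T. Tanaka and J. Raymond, "Optimal incorporation of sparsity information by weighted $\ell_1$ optimization," in *Proc. IEEE Int. Symp. Inf. Theory*, 2010, pp. 1598–1602.

[7] Y. C. Eldar and M. Mishali, "Robust recovery of signals from a structured union of subspaces," *IEEE Trans. Inf. Theory*, vol. 55, pp. 5302–5316, 2009.

[8] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, pp. 1982–2001, 2010.

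[9] I. Roth, M. Kliesch, A. Flinth, G. Wunder, and J. Eisert, "Reliable recovery of hierarchically sparse signals for Gaussian and Kronecker product measurements," arXiv:1612.07806.

[10] C. Boyer, J. Bigot, and P. Weiss, "Compressed sensing with structured sparsity and structured acquisition," arXiv:1505.01619.

[11] C.-K. Wen, J. Zhang, K.-K. Wong, J.-C. Chen, and C. Yuen, "On sparse vector recovery performance in structurally orthogonal matrices via LASSO," arXiv:1410.7295.

[12] C. Thrampoulidis and B. Hassibi, "Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values," in *Proc. IEEE Int. Symp. Inf. Theory*, 2015, pp. 556–560.

[13] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[14] P. Indyk and I. Razenshteyn, "On model-based RIP-1 matrices," arXiv:1304.3604.

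[15] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[16] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," in *Proc. ACM Symp. Theory Comput.*, 2002.

[17] G. Pisier, "A new approach to several results of V. Milman," *J. Reine Angew. Math.*, vol. 393, pp. 115–131, 1989.

[18] G. Paouris and R. Pathak, "Optimal mean width and metric entropy estimates for convex bodies," arXiv:2607.29522.

[19] M. Talagrand, "A simple proof of the majorizing measure theorem," *Geom. Funct. Anal.*, vol. 2, pp. 118–125, 1992.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
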